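# Tight Convergence Rates for Semi-Decentralized Learning: Matching Bounds for Sampled-to-Sampled and Sampled-to-All Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-decentralized federated learning combines gossip between neighboring devices with a server that periodically averages a random subset of the local models. The average is returned either to that subset (sampled-to-sampled, S2S) or to every device (sampled-to-all, S2A). Rodio, Neglia, Chen and Larsson compared these primitives through upper bounds. We sharpen their bounds and prove matching lower bounds for every constant stepsize, on a class of networks that includes unions of identical rings, tori or cliques. At high accuracy, this determines the convex and non-convex complexity of both primitives up to absolute constants, jointly in sampling rate, server period, topology, noise and heterogeneity. For convex objectives, the characterization extends to moderate accuracy. For non-convex objectives, we show that the earlier bounds omit a necessary term.

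## 1 Introduction

Federated learning trains a model on data that stay on the devices. Server-based methods pay for costly device-to-server (D2S) links [1]. Decentralized methods use cheap device-to-device (D2D) links [2], but cannot pass information between disconnected parts of a network. Semi-decentralized methods gossip in every round and let a server average $K$ of the $n$ models every $H$ rounds. The server then has two options:

1. *Sampled-to-Sampled (S2S):* overwrite the $K$ sampled models with their average.
2. *Sampled-to-All (S2A):* overwrite all $n$ models with that average.

Rodio et al. [3] bounded the iteration complexity of both options. Upper bounds alone cannot establish which is faster, since either bound may be loose. We determine the complexities themselves.

**Our contributions.**

- **Sharper upper bounds (Theorems 1–2).** Let $p$ be the D2D mixing parameter. For S2S, the coefficient of intra-component heterogeneity falls from order $\sqrt{n/K}/p$ to $\min\{1/p,\,Hn/K\}$. For S2A, $1/p$ becomes $\min\{1/p,H\}$, including in the leading $\epsilon^{-2}$ term. Noise enters through the square roots of these time scales. For convex objectives, the $\epsilon^{-1}$ term no longer depends on the network.
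- **Matching lower bounds (Theorems 3 and 5).** They hold on each network in our class, for every admissible $K$ and every $H\ge2$.
- **A correction (Theorem 4).** The non-convex bounds of [3] fail when heterogeneity is small but nonzero. We identify the missing term.

## 2 Related Work

The closest work is [3], whose algorithms, error criteria and intra/inter decomposition we adopt. A related decomposition appears in the analysis of hierarchical SGD [4]. Chen et al. [5] obtained the minimum of the server period and the inverse spectral gap for connected graphs with $K=n$.

The general theory of Koloskova et al. [6] covers S2S, but charges all heterogeneity at the slow time scale $Hn/K$. Le Bars et al. [7] introduced the neighborhood heterogeneity used below. Takezawa et al. [8] showed that, on a connected graph without a server, the effect of noise depends on the whole spectrum of the mixing matrix. Our noise term is a finite-horizon version of theirs.

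For convex Local SGD with full participation, Woodworth et al. [9] proved a bound whose $\epsilon^{-1}$ term is free of $H$. Lower bounds appear in [9–11]. We borrow from them the use of piecewise quadratics and of auxiliary coordinates that exclude extreme stepsizes. These results involve neither gossip nor device sampling. Measuring distance to a moving reference point, as we do, is familiar from the analysis of random reshuffling [12].

Three obstacles are specific to our setting:

1. An S2S step converts intra-component disagreement into inter-component disagreement, which gossip cannot remove.
2. Differences in curvature between devices cause a second such conversion.
3. The server matrices are random, so the nonlinear dynamics needed for a lower bound have no closed form.

We handle the first by separating the server matrix into its mean and a centered fluctuation, and the second by co-coercivity. For the third, we use an $\ell_1$ inequality that involves only the mean server matrix.

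## 3 Problem Setting

**Network model.** The devices form $C$ connected components $\mathcal V_1,\dots,\mathcal V_C$. They gossip through a fixed matrix $W$ with one diagonal block per component.

**Learning task.** The objective is $f=\frac1n\sum_i f_i$, where $f_i(x)=\mathbb E_\xi F_i(x,\xi)$ and $x\in\mathbb R^d$. All devices start at $x_0$. In the convex case, $\|x_0-x^\star\|_2\le R_0$ for a minimizer $x^\star$. In the non-convex case, $f(x_0)-f^\star\le f_0$. With $\bar x_t$ the average model, a run of length $T$ *reaches accuracy* $\epsilon$ if

$$\frac1{T+1}\sum_{t=0}^T\mathbb E[f(\bar x_t)-f^\star]\le\epsilon\ \ \text{(convex)},\qquad \frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(\bar x_t)\|_2^2\le\epsilon\ \ \text{(non-convex)}.$$

We assume $\epsilon\le LR_0^2$ and $\epsilon\le2Lf_0$, respectively, where $L$ is the smoothness constant. Otherwise $x_0$ already meets the target.

**Notation.** Models are the columns of $X\in\mathbb R^{d\times n}$. We use the normalized norm $\|X\|^2=\frac1n\|X\|_F^2$ and its inner product. The projector $\Pi=\frac1n\mathbf 1\mathbf 1^\top$ averages globally, $\Pi_C$ averages within components, and $J=I-\Pi$. We write $\partial f(x)=[\nabla f_1(x),\dots,\nabla f_n(x)]$. The symbols $\mathcal O,\lesssim,\asymp$ hide absolute constants, and $c>0$ is a sufficiently small absolute constant.

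## 4 The Two Communication Primitives

Round $t$ consists of a local step, a D2D step and a D2S step:

$$X_{t+2/3}=\big(X_t-\eta\nabla F(X_t,\xi_t)\big)W,\qquad X_{t+1}=X_{t+2/3}S_t.$$

Let $\mathcal H=\{0,H,2H,\dots\}$. For $t\notin\mathcal H$, $S_t=I$. For $t\in\mathcal H$, the server draws a uniform $K$-subset with indicator vector $s$, and

$$S_t=I-\operatorname{diag}(s)+\tfrac1Kss^\top\ \ \text{(S2S, }K\ge2),\qquad S_t=\tfrac1Ks\mathbf 1^\top\ \ \text{(S2A)}.$$

All data samples and subsets are independent.

### High-level Comparison

Each primitive has a contraction $q$, a broadcast variance $\beta$, and a server time scale $\tau=H\lceil1/q\rceil$.

| | $q$ | $\beta$ | $\tau$ |
|---|---|---|---|
| S2S | $\frac{K-1}{n-1}$ | $0$ | $\asymp Hn/K$ |
| S2A | $1$ | $\frac{n-K}{K(n-1)}$ | $H$ |

**Lemma 1 (Server step; cf. [3, Lemmas 8 and 11]).** *For $t\in\mathcal H$, we have $\Pi S_t=\Pi$ and $\mathbb ES_t=\Pi+(1-q)J$, and $S_tJ$ is an orthogonal projector. For fixed $X$, $\mathbb E\|XS_t\Pi-X\Pi\|^2=\beta\|XJ\|^2$.*

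*Proof.* For S2S, $S_t$ is an orthogonal projector fixing $\mathbf 1$, and its off-diagonal entries have mean $q/n$. For S2A, $S_tJ=0$ and $\mathbb ES_t=\Pi$, and the last identity is the variance formula for sampling without replacement. ∎

## 5 Unified Convergence Analysis

**Assumption 1 (Smoothness).** Each $F_i(\cdot,\xi)$ is $L$-smooth.

**Assumption 2 (Convexity; convex results only).** Each $f_i$ is convex.

**Assumption 3 (Variance).** $\mathbb E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|_2^2\le\sigma^2$ for all $i,x$.

**Assumption 4 (Mixing).** $W$ is doubly stochastic, and $p:=1-\|W-\Pi_C\|_2^2>0$.

This $p$ is the best constant in Lemma 2 of [3], namely the smallest mixing parameter of a component. The weighted average proposed there is verified only for $X=I$. The two agree for identical components.

**Assumption 5 (Heterogeneity).** For all $x$,
$$\|\partial f(x)(W-\Pi_C)\|\le\zeta_{\rm intra},\qquad\|\partial f(x)(\Pi_C-\Pi)\|\le\zeta_{\rm inter}.$$
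If $p=1$, we take $\zeta_{\rm intra}=0$.

In [3], these inequalities are imposed in mean square on *stochastic* gradients, with constants $\bar\zeta_{\rm intra},\bar\zeta_{\rm inter}$. By Jensen's inequality, that assumption implies ours with constants no larger.

Our rates are governed by the *drift over $w$ rounds*:

$$D(w)=\min\{w,1/p\}\,\zeta_{\rm intra}+w\,\zeta_{\rm inter}+\sigma\sqrt{\Lambda(w)},\qquad\Lambda(w)=\frac1n\sum_{k=1}^w\|W^k-\Pi\|_F^2.$$

We write $D=D(\tau)$ and $\theta=\min\{\tau,1/p\}$.

### 5.1 Main Results

Proofs are in Appendices A–D.

**Theorem 1 (Sampled-to-Sampled).** *Let $\tau=H\lceil\frac{n-1}{K-1}\rceil$. Under Assumptions 1–5, S2S with a suitable constant stepsize reaches accuracy $\epsilon$ for all $T$ above the following thresholds.*

**Convex:**
$$\mathcal O\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{\sqrt L\,D(\tau)}{\epsilon^{3/2}}+\frac L\epsilon\Big)R_0^2.$$

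**Non-convex:**
$$\mathcal O\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{D(\tau)}{\epsilon^{3/2}}+\frac\tau\epsilon\Big)Lf_0.$$

**Theorem 2 (Sampled-to-All).** *The same holds for S2A with the following thresholds.*

**Convex:**
$$\mathcal O\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{n-K}{K(n-1)}\frac{D(H)^2}{H\epsilon^2}+\frac{\sqrt L\,D(H)}{\epsilon^{3/2}}+\frac L\epsilon\Big)R_0^2.$$

**Non-convex:**
$$\mathcal O\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{n-K}{K(n-1)}\frac{D(H)^2}{H\epsilon^2}+\frac{D(H)}{\epsilon^{3/2}}+\frac H\epsilon\Big)Lf_0.$$

The next statement uses exactly the constants of [3].

**Corollary 1.** *Under the assumptions of [3], Theorems 1–2 hold with $D$ replaced by $\bar D=\theta\bar\zeta_{\rm intra}+\tau\bar\zeta_{\rm inter}$ and the convex term $L/\epsilon$ replaced by $L\tau/\epsilon$. The second replacement is unnecessary if the sample losses are convex.*

Call a network *regular* if $C\ge2$, $W$ is symmetric, every power of $W$ has constant diagonal, and $\sqrt{1-p}$ is an eigenvalue of $W-\Pi_C$. Examples are disjoint copies of a ring, a square torus or a clique with Metropolis weights, and $W=I$.

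**Theorem 3 (Matching lower bounds).** *Fix a regular network, a primitive, $K$, $H\ge2$, and the problem constants. Suppose that*
$$\epsilon\le c\min\{LR_0^2,\ D^2/(L\tau^2)\}\ \ \text{(convex)},\qquad\epsilon\le c\min\{Lf_0,\ D^2/\tau^2\}\ \ \text{(non-convex)}.$$
*There is an instance satisfying Assumptions 1–5 on which, for every constant stepsize, reaching accuracy $\epsilon$ requires $T$ to be at least an absolute constant times the corresponding threshold in Theorem 1 or 2.*

Since $D/\tau\ge\zeta_{\rm inter}$, the conditions involving $D$ hold whenever $\epsilon\le c\zeta_{\rm inter}^2/L$ and $\epsilon\le c\zeta_{\rm inter}^2$, respectively. Theorem 5 in Appendix D treats larger $\epsilon$ for convex objectives. For non-convex objectives and larger $\epsilon$, the term $\tau/\epsilon$ dominates every term containing $D$, up to constants. It cannot be dropped.

**Theorem 4 (The last non-convex term).** *Let the network be two cliques of size $n/2$, with $W=\Pi_C$. Suppose $\epsilon\le cLf_0$ and $\zeta_{\rm inter}\ge\sqrt\epsilon\,e^{-cLf_0/\epsilon}$. There is a noiseless non-convex instance on which, for every constant stepsize, reaching accuracy $\epsilon$ requires:*

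*(a) $T\gtrsim\tau Lf_0/\epsilon$ for S2S with $2\le K\le n/200$;*

*(b) $T>H$ for either primitive with $K=n$.*

### 5.2 Discussion

The bounds of [3] have the form of Theorems 1–2, with $D$ replaced by
$$\frac{\bar\zeta_{\rm intra}}{p\sqrt q}+\frac{H\bar\zeta_{\rm inter}}q$$
and with last term $L/(p\epsilon)$ (convex) or $1/(p\epsilon)$ (non-convex). When $\epsilon\le\bar\zeta_{\rm inter}^2/L$, respectively $\epsilon\le\bar\zeta_{\rm inter}^2$, the last term of Corollary 1 is absorbed. Each remaining term is then at most its counterpart in [3], up to constants.

For larger $\epsilon$, the non-convex statements of [3] do not hold in general. Take $N=Lf_0/\epsilon$ large, $K=n$, $H=N^2$ and $\zeta_{\rm inter}=\sqrt\epsilon/H$. They promise $\mathcal O(N)$ rounds, whereas Theorem 4(b) requires more than $N^2$. The gap arises in their Lemma 5, which applies the inter-component heterogeneity bound to gradients evaluated at different models.

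**Effect of sampling rate.** If $1/p\le\tau$, the cost of intra-component heterogeneity under S2S does not depend on $K$. For constant $p,K,H$, its coefficient is of order $n$ by [6], $\sqrt n$ by [3], and $1$ by Theorem 1.

**Effect of server period.** We have $\Lambda(\tau)\le\frac\theta n\|W-\Pi_C\|_F^2+\frac{C-1}n\tau$. If every device has variance $\sigma^2$, the noise part of $D$ is therefore at most $\sqrt\theta\,\bar\zeta_{\rm intra}+\sqrt\tau\,\bar\zeta_{\rm inter}$. It grows at most like $\sqrt H$, compared with $H$ in [3].

**Effect of mixing parameter.** Our bounds stay finite as $p\to0$, because the server also reduces intra-component disagreement.

### 5.3 Theoretical Heterogeneity Regimes

Consider worst-case non-convex complexities on a regular network, with $2\le K\le n/2$, $H\ge2$, and $\epsilon$ in the range of Theorem 3 for both primitives.

**R1. Noise only.** As $\epsilon\to0$, $T_{\rm S2A}/T_{\rm S2S}\asymp1+n\Lambda(H)/(KH)$. On cliques, S2A thus keeps the linear speedup if and only if $K\gtrsim C$. The bound of [3] guarantees this only for $K\gtrsim HC$.

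**R2. Intra-component heterogeneity only, with $1/p\le H$.** Both primitives have $D=\zeta_{\rm intra}/p$, and only S2A pays for the broadcast. Up to constants, S2S is never slower.

**R3. Inter-component heterogeneity only.** Here
$$\frac{T_{\rm S2A}}{T_{\rm S2S}}\asymp\frac Kn+\frac{\zeta_{\rm inter}}{n\sqrt\epsilon}.$$
For $K\ll n$, the faster primitive changes at $\epsilon\asymp\zeta_{\rm inter}^2/n^2$, regardless of $K$, $H$ and the topology.

## 6 Conclusion

The drift $D(\tau)$ and the broadcast variance $\beta$ determine how the network affects S2S and S2A at high accuracy. Our lower bounds concern these two algorithms with constant stepsizes and the time-averaged criteria of [3]. They do not apply to other methods, such as gradient tracking. Outside the setting of Theorem 4(a), we leave open the exact non-convex complexity when $\tau/\epsilon$ dominates.

## References

[1] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

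[2] X. Lian et al. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.

[3] A. Rodio, G. Neglia, Z. Chen, E. G. Larsson. A unified convergence analysis for semi-decentralized learning: Sampled-to-sampled vs. sampled-to-all communication. AAAI, 2026. arXiv:2511.11560.

[4] J. Wang, S. Wang, R.-R. Chen, M. Ji. Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD. arXiv:2010.12998.

[5] Y. Chen et al. Accelerating gossip SGD with periodic global averaging. ICML, 2021.

[6] A. Koloskova et al. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[7] B. Le Bars et al. Refined convergence and topology learning for decentralized SGD with heterogeneous data. AISTATS, 2023.

[8] Y. Takezawa, A. Koloskova, S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. ICML, 2026. arXiv:2606.09154.

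[9] B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. NeurIPS, 2020.

[10] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.

[11] K. K. Patel et al. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731.

[12] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.

---

# Appendix

Appendix A develops the common framework, B proves the upper bounds, C proves the lower bounds, and D treats convex objectives at moderate accuracy.

## A Common Framework

Write $\zeta_1=\zeta_{\rm intra}$, $\zeta_2=\zeta_{\rm inter}$, $v=\sigma^2/n+\beta D^2/H$, and $\|X\|_{\mathbb E}^2=\mathbb E\|X\|^2$. The matrix $\tilde W=W-\Pi$ satisfies $\|\tilde W\|_2\le1$ and, for $k\ge1$,
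$$\tilde W^k=W^k-\Pi=(W-\Pi_C)^k+(\Pi_C-\Pi).$$

Let $q_t=q\mathbb 1_{t\in\mathcal H}$ and $Q_t=S_tJ$. By Lemma 1, $Q_t$ is an orthogonal projector with mean $(1-q_t)J$. Hence, for any $Y=YJ$ independent of $S_t$,
$$\|YQ_t\|_{\mathbb E}^2=(1-q_t)\|Y\|_{\mathbb E}^2.\tag{1}$$
Any $\tau$ consecutive rounds contain $\lceil1/q\rceil$ server rounds, so
$$\prod_{s=t}^{t+k-1}(1-q_s)\le e^{-\lfloor k/\tau\rfloor}.\tag{2}$$

Let $Z_t=X_tJ$ and $Z_t^+=X_{t+2/3}J$ be the disagreements. Split the stochastic gradient as $\Delta_t+G_t$, where:

- $\Delta_t$ has columns $\nabla f_i(x_{i,t})-\nabla f_i(\bar x_t)$;
- $G_t=\partial f(\bar x_t)+N_t$, with $N_t$ the gradient noise.

Then $\|\Delta_t\|\le L\|Z_t\|$. Under convexity, co-coercivity gives $\|\Delta_t\|^2\le L\langle\Delta_t,Z_t\rangle$. Put $\mathcal B_t=\mathbb E\langle\Delta_t,Z_t\rangle$.

We have $Z_t^+=(Z_t-\eta\Delta_t-\eta G_t)\tilde W$ and, since $\Pi Q_t=0$, $Z_{t+1}=Z_t^+Q_t$. Thus $Z=U+Y$, where $U_0=Y_0=0$ and
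$$U_t^+=(U_t-\eta G_t)\tilde W,\quad U_{t+1}=U_t^+Q_t,\qquad Y_t^+=(Y_t-\eta\Delta_t)\tilde W,\quad Y_{t+1}=Y_t^+Q_t.$$

### A.1 Descent Lemma

**Lemma 2 (Descent).** *Let $b_t=\beta\mathbb 1_{t\in\mathcal H}\|Z_t^+\|_{\mathbb E}^2$ and $\eta\le1/(4L)$. In the convex case,*
$$\mathbb E\|\bar x_{t+1}-x^\star\|_2^2\le\mathbb E\|\bar x_t-x^\star\|_2^2-\eta\,\mathbb E[f(\bar x_t)-f^\star]+\tfrac52\eta\mathcal B_t+\tfrac{\eta^2\sigma^2}n+b_t.$$
*In the non-convex case,*
$$\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\tfrac\eta2\mathbb E\|\nabla f(\bar x_t)\|_2^2+\tfrac{\eta L^2}2\|Z_t\|_{\mathbb E}^2+\tfrac L2\big(\tfrac{\eta^2\sigma^2}n+b_t\big).$$

*Proof.* Let $\gamma_t=\frac1n\sum_i\nabla f_i(x_{i,t})$, and let $\bar N_t$ be the average noise. By Lemma 1, $\bar x_{t+1}=\bar x_t-\eta\gamma_t+\nu_t$, where $\nu_t$ is a martingale difference with
$$\mathbb E\|\nu_t\|_2^2=\eta^2\mathbb E\|\bar N_t\|_2^2+b_t\le\eta^2\sigma^2/n+b_t.\tag{3}$$

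In the convex case, convexity at $x_{i,t}$ and then at $\bar x_t$ gives
$$\langle\gamma_t,\bar x_t-x^\star\rangle\ge\frac1n\sum_i\big[f_i(x_{i,t})-\langle\nabla f_i(x_{i,t}),x_{i,t}-\bar x_t\rangle\big]-f^\star\ge f(\bar x_t)-f^\star-\langle\Delta_t,Z_t\rangle.$$
Also,
$$\|\gamma_t\|_2^2\le2\|\nabla f(\bar x_t)\|_2^2+2\|\Delta_t\|^2\le4L(f(\bar x_t)-f^\star)+2L\langle\Delta_t,Z_t\rangle.$$
Expanding $\|\bar x_{t+1}-x^\star\|_2^2$ proves the first claim.

The second follows from smoothness, (3), and
$$-\eta\langle\nabla f(\bar x_t),\gamma_t\rangle+\tfrac{L\eta^2}2\|\gamma_t\|_2^2\le-\tfrac\eta2\|\nabla f(\bar x_t)\|_2^2+\tfrac\eta2\|\gamma_t-\nabla f(\bar x_t)\|_2^2.\qquad∎$$

### A.2 Disagreement Errors

**Lemma 3 (Linear part).** *For all $t$, $\|U_{t+1}\|_{\mathbb E}\le\|U_t^+\|_{\mathbb E}\le7\eta D$.*

*Proof.* First replace $Q_t$ by its mean. Set $V_0=0$, $V_t^+=(V_t-\eta G_t)\tilde W$ and $V_{t+1}=(1-q_t)V_t^+$. By (2),
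$$V_t^+=-\eta\sum_{k=1}^{t+1}\rho_kG_{t+1-k}\tilde W^k,\qquad\rho_k=\prod_{s=t+1-k}^{t-1}(1-q_s)\le e^{-\lfloor(k-1)/\tau\rfloor}.$$
Assumption 5 gives $\|\partial f(x)\tilde W^k\|\le(1-p)^{(k-1)/2}\zeta_1+\zeta_2$. We have $\sum_k\rho_k\le2\tau$ and $\sum_k(1-p)^{(k-1)/2}\le2/p$. The gradient terms therefore contribute at most $2\eta(\theta\zeta_1+\tau\zeta_2)$ in norm.

The noise terms are martingale differences with conditionally independent columns. Their total second moment is at most
$$\frac{\eta^2\sigma^2}n\sum_k\rho_k^2\|\tilde W^k\|_F^2\le2\eta^2\sigma^2\Lambda(\tau),$$
because $\|\tilde W^k\|_F$ is non-increasing. Hence $\|V_t^+\|_{\mathbb E}\le2\eta D$.

Now let $\Gamma=U-V$. Then $\Gamma_t^+=\Gamma_t\tilde W$ and $\Gamma_{t+1}=\Gamma_t^+Q_t+V_t^+(Q_t-\mathbb EQ_t)$. Since $Q_t^2=Q_t$,
$$\mathbb E[Q_t(Q_t-\mathbb EQ_t)]=\mathbb E[(Q_t-\mathbb EQ_t)^2]=q_t(1-q_t)J.$$
Using $2\langle a,b\rangle\le\frac12\|a\|^2+2\|b\|^2$, we obtain
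$$\begin{aligned}\|\Gamma_{t+1}\|_{\mathbb E}^2&=(1-q_t)\|\Gamma_t^+\|_{\mathbb E}^2+q_t(1-q_t)\big(2\mathbb E\langle\Gamma_t^+,V_t^+\rangle+\|V_t^+\|_{\mathbb E}^2\big)\\&\le(1-q_t/2)\|\Gamma_t\|_{\mathbb E}^2+12q_t\eta^2D^2.\end{aligned}$$
Both the contraction and the added error are proportional to $q_t$, so induction gives $\|\Gamma_t\|_{\mathbb E}^2\le24\eta^2D^2$. Finally, $2+\sqrt{24}<7$. ∎

**Lemma 4 (Nonlinear part).**

*(a) If $\eta\le1/(6L\tau)$, then $\|Z_{t+1}\|_{\mathbb E}\le\|Z_t^+\|_{\mathbb E}\le14\eta D$ for all $t$.*

*(b) In the convex case, if $\eta\le1/(2L)$, then*
$$\sum_{t=0}^T\big(\eta\mathcal B_t+q_t\|Y_t^+\|_{\mathbb E}^2\big)\le98(T+1)L\eta^3D^2.$$

*Proof.* (a) Unroll $\|Y_t^+\|_{\mathbb E}\le\|Y_t\|_{\mathbb E}+\eta L\|Z_t\|_{\mathbb E}$ using (1). Since $\sum_k\sqrt{\rho_k}\le3\tau$,
$$\|Y_t^+\|_{\mathbb E}\le3\eta L\tau\max_{s\le t}\|Z_s\|_{\mathbb E}\le\tfrac12\max_{s\le t}\|Z_s\|_{\mathbb E}.$$
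Lemma 3 and induction give the claim.

(b) Use $Y_t=Z_t-U_t$, the inequality $2\langle U_t,\Delta_t\rangle\le2L\|U_t\|^2+\|\Delta_t\|^2/(2L)$, and co-coercivity. They give
$$\|Y_t-\eta\Delta_t\|^2\le\|Y_t\|^2-\eta\langle\Delta_t,Z_t\rangle+2\eta L\|U_t\|^2.\tag{4}$$
By (1) and Lemma 3,
$$\eta\mathcal B_t+q_t\|Y_t^+\|_{\mathbb E}^2\le\|Y_t\|_{\mathbb E}^2-\|Y_{t+1}\|_{\mathbb E}^2+98L\eta^3D^2.$$
Sum over $t$. ∎

## B Convergence Analysis of S2S and S2A

Suppose $T+1\ge1/(\eta L)$. The fraction of server rounds in $\{0,\dots,T\}$ is then at most $1/H+\eta L$.

**Proof of Theorems 1–2 (convex objectives).** Since $\beta\le q$, Lemma 3 gives
$$b_t\le98\beta\eta^2D^2\mathbb 1_{t\in\mathcal H}+2q_t\|Y_t^+\|_{\mathbb E}^2.$$
Telescope Lemma 2 and apply Lemma 4(b). The average error is at most
$$\frac{R_0^2}{\eta(T+1)}+98\eta v+343L\eta^2D^2.\tag{5}$$
Take $\eta=c\min\{1/L,\ \epsilon/v,\ \sqrt{\epsilon/L}/D\}$ and $T\ge2R_0^2/(\eta\epsilon)$. Then $T\ge1/(\eta L)$, and (5) is at most $\epsilon$. ∎

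**Proof of Theorems 1–2 (non-convex objectives).** For $\eta\le1/(6L\tau)$, Lemmas 2 and 4(a) bound the average error by
$$\frac{2f_0}{\eta(T+1)}+196L\eta v+392L^2\eta^2D^2.$$
Take $\eta=\frac cL\min\{1/\tau,\ \epsilon/v,\ \sqrt\epsilon/D\}$ and $T\ge4f_0/(\eta\epsilon)$, which again ensures $T\ge1/(\eta L)$. ∎

**Proof of Corollary 1.** Use instead the split $G_t=\nabla F(X_t\Pi,\xi_t)$ and $\Delta_t=\nabla F(X_t,\xi_t)-G_t$. The value of $\mathcal B_t$ is unchanged, so Lemma 2 still applies.

The assumption of [3] gives $\|G_t\tilde W^k\|_{\mathbb E}\le(1-p)^{(k-1)/2}\bar\zeta_{\rm intra}+\bar\zeta_{\rm inter}$. The triangle inequality yields $\|V_t^+\|_{\mathbb E}\le2\eta\bar D$, so Lemma 3 holds with $\bar D$. Lemma 4(a) holds by Assumption 1, which proves the non-convex claim.

Lemma 4(a) and $\mathcal B_t\le L\|Z_t\|_{\mathbb E}^2$ also give (5), with $\bar D$ and larger constants, for $\eta\le1/(6L\tau)$. If the sample losses are convex, the new $\Delta_t$ is co-coercive, so Lemma 4(b) applies and $\eta\le1/(4L)$ suffices. ∎

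## C Lower Bounds

Our instances are sums of functions of single coordinates. Coordinates evolve separately, and each contributes a nonnegative amount to either error criterion. For a row vector $y$, let $|y|_1=\frac1n\sum_i|y_i|\le\|y\|$.

### C.1 Three Sources of Drift

On a regular network, every spectral projector of $W$ is a polynomial in $W$, so it has constant diagonal. The same is then true of $\Pi_C-\Pi$.

Let $P$ be an orthogonal projector with constant diagonal $\omega>0$, and let $z$ be a standard Gaussian row vector. Then $\mathbb E|zP|_1=\sqrt{2\omega/\pi}$ and $\mathbb E\|zP\|\le\sqrt\omega$. The range of $P$ therefore contains a vector $u$ with $\|u\|=1$ and $|u|_1\ge\frac12$.

Choose such a $u_1$ in the eigenspace of $\lambda=\sqrt{1-p}$, and such a $u_2$ in the range of $\Pi_C-\Pi$. Let $\xi_t$ be a row of independent uniform signs. Define three forcings, one for each summand of $D(w)$. If $p=1$, the first is zero.

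| $j$ | forcing $g_t$ | summand $D_j(w)$ |
|---|---|---|
| 1 | $\zeta_1u_1/(2\lambda)$ | $\min\{w,1/p\}\zeta_1$ |
| 2 | $\zeta_2u_2/2$ | $w\zeta_2$ |
| 3 | $\sigma\xi_t/2$ | $\sigma\sqrt{\Lambda(w)}$ |

**Lemma 5 (Response).** *For forcing $j$, numbers $r_1,\dots,r_w\ge r\ge0$, and $\chi\in\{0,1\}$,*
$$\mathbb E\Big|\sum_{k=1}^wg_k(\chi\Pi+r_k\tilde W^k)\Big|_1\ge\frac r8D_j(w).$$

*Proof.* For $j=1$, the left side is at least
$$\frac{r\zeta_1}4\sum_{k=0}^{w-1}(1-p)^k\ge\frac{r\zeta_1}8\min\{w,1/p\}.$$
For $j=2$, it is at least $rw\zeta_2/4$.

For $j=3$, each entry is a Rademacher sum with variance at least $r^2\sigma^2\Lambda(w)/4$, because $(\tilde W^{2k})_{ii}=\frac1n\|\tilde W^k\|_F^2$. By Khintchine's inequality, the mean absolute value of such a sum is at least $1/\sqrt3$ times its standard deviation. ∎

### C.2 From Drift to Error

**Lemma 6 (One coordinate).** *Let device $i$ have scalar loss $\psi(x)+g_{t,i}x$, with forcing $j$, and start at $0$. Let $\ell>0$ and $\alpha=\eta\ell\le\frac12$, and suppose $\alpha T\ge20$ and $H\ge2$. Put $A=\frac1{T+1}\sum_{t=0}^T\mathbb E\bar x_t^2$.*

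*(a) If $\psi'(x)=\ell(x-|x|/2)$, then $A\gtrsim\eta^2D_j(w)^2$, where $w=\lfloor\min\{H/(2q),1/\alpha\}\rfloor$ satisfies $\frac18\min\{\tau,1/\alpha\}\le w\le\tau$.*

*(b) If $\psi'(x)=\ell x$, then $A\gtrsim\eta\sigma^2/(\ell n)$ for $j=3$. If also $\alpha H\le1$, then $A\gtrsim\eta\beta D_j(H)^2/(\ell H)$ for every $j$.*

*Proof.* Let $T'=\lfloor T/2\rfloor$, so $T'\ge4/\alpha$.

(a) Write $M_t=WS_t$ and $a_t=\mathbb E|X_t|_1$. The matrices $M_t$ are independent and entrywise nonnegative. Their means $\Pi+(1-q_t)\tilde W$ are doubly stochastic. Hence $\mathbb E|yM_t|_1\le\mathbb E|y|_1$ whenever $y$ is independent of $M_t$.

Unroll $X_{t+1}=(X_t-\eta\psi'(X_t)-\eta g_t)M_t$ over $w$ rounds, and use $|\psi'(x)|\le\frac32\ell|x|$:
$$\eta\,\mathbb E\Big|\sum_{t=s}^{s+w-1}g_tM_t\cdots M_{s+w-1}\Big|_1\le a_s+a_{s+w}+\frac{3\alpha}2\sum_{t=s}^{s+w-1}a_t.$$
By Jensen's inequality over the server randomness and Lemma 5, the left side is at least
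$$\frac{\eta D_j(w)}8\prod_{t=s}^{s+w-1}(1-q_t)\ge\frac{\eta D_j(w)}8\Big(1-\sum_{t=s}^{s+w-1}q_t\Big).$$
Sum over $s=1,\dots,T'-w$. The parentheses total at least $T'-w-wqT'/H\ge T'/4$. The right sides total at most $4\sum_{t\le T'}a_t$, since $\alpha w\le1$. Therefore
$$\sum_{t\le T'}a_t\ge\eta D_j(w)T'/128.$$

The mean $m_t=\mathbb E\bar x_t$ satisfies the exact recursion $m_{t+1}=(1-\alpha)m_t+\frac\alpha2a_t$, with $m_0=0$. Thus
$$\sum_{t\le T}m_t=\frac12\sum_{s<T}a_s\big(1-(1-\alpha)^{T-s}\big)\ge\frac14\sum_{s\le T'}a_s.$$
Jensen's inequality gives $A\ge\big(\frac1{T+1}\sum_tm_t\big)^2\gtrsim\eta^2D_j(w)^2$.

(b) Here $\bar x_{t+1}=(1-\alpha)\bar x_t+\nu_t$, with $\nu_t$ as in (3). Hence
$$(T+1)A=\sum_{s<T}\mathbb E\nu_s^2\,\frac{1-(1-\alpha)^{2(T-s)}}{2\alpha-\alpha^2}\ge\frac1{4\alpha}\sum_{s\le T'}\mathbb E\nu_s^2.$$
For $j=3$, $\mathbb E\nu_s^2\ge\eta^2\sigma^2/(4n)$, which proves the first claim.

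The second claim is trivial for S2S. For S2A and $s=H,2H,\dots$,
$$Z_s^+=-\eta\sum_{k=1}^H(1-\alpha)^{k-1}g_{s+1-k}\tilde W^k,\qquad(1-\alpha)^H\ge\tfrac14.$$
Lemma 5 gives $\mathbb E\nu_s^2\ge b_s\ge\beta(\eta D_j(H)/32)^2$. Since $T'\ge H$, there are at least $T'/(2H)$ such rounds $s\le T'$. ∎

### C.3 Proof of Theorem 3

Set $(\delta,B)=(L\epsilon,L^2R_0^2)$ in the convex case and $(\delta,B)=(\epsilon,Lf_0)$ in the non-convex case. The hypothesis reads $\delta\le c\min\{B,D^2/\tau^2\}$. Let $\ell=L/4$ and $\alpha=\eta\ell$. The instance has eight coordinates:

- A *stiff* coordinate has loss $Lx^2/2$ and starts at $2\sqrt\delta/L$.
- A *slow* coordinate has loss $\mu x^2/2$. In the convex case, $\mu=16\epsilon/R_0^2$ and it starts at $R_0/\sqrt2$. In the non-convex case, $\mu=4\epsilon/f_0$ and it starts at $\sqrt{f_0/\mu}$.
- Six *forced* coordinates pair each forcing with each function $\psi$ of Lemma 6, normalized by $\psi(0)=0$.

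All sample losses are convex and $L$-smooth. Each forcing appears twice and uses half of the corresponding budget $\zeta_1^2$, $\zeta_2^2$ or $\sigma^2$. The initial error is within $R_0$, respectively $f_0$.

Suppose a run reaches accuracy $\epsilon$. The stiff and slow coordinates each start with error $4\epsilon$. If $\eta\ge2/L$, the stiff error never decreases. If $\eta\mu T\le\frac14$, the slow error stays at least $2\epsilon$. Since $\mu\le16L\delta/B$, it follows that
$$\alpha<\tfrac12,\qquad\alpha T\ge\frac B{256\,\delta}\ge20.\tag{6}$$

On the forced coordinates, $\psi(x)\ge\ell x^2/4$ and $|\psi'(x)|\ge\ell|x|/2$. Each therefore has $A\le64\delta/L^2$, and Lemma 6(a) gives $\alpha D(w)\lesssim\sqrt\delta$. As $D(w)/w$ is non-increasing,
$$\min\{\alpha\tau,1\}\,D/\tau\lesssim\sqrt\delta.$$
For small $c$, this forces $\alpha\tau<1$ and $\alpha D\lesssim\sqrt\delta$. Lemma 6(b) now applies and gives $\alpha v\lesssim\delta$. By (6),
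$$T\gtrsim\frac B{\delta\alpha}\gtrsim B\Big(\frac v{\delta^2}+\frac D{\delta^{3/2}}+\frac\tau\delta\Big).$$
Substituting $\delta$ and $B$ proves all four lower bounds. ∎

### C.4 Proof of Theorem 4

We trap the two cliques in different local minima. This possibility is noted qualitatively, for networks without a server, in [8].

Keep the stiff and slow coordinates, so any successful run satisfies (6) with $\ell=L/4$. Put $a=6\sqrt\epsilon/\ell$, $z=\min\{0.1,\ \zeta_2/(6\sqrt\epsilon)\}$, and
$$h(u)=\begin{cases}-2-u,&u\le-1,\\u,&|u|\le1,\\(3-u)/2,&u\ge1.\end{cases}$$
Add a coordinate starting at $0$, with $f_i'(x)=-\ell a\,(h(x/a)\pm z)$ and one sign per clique. It is $\ell$-smooth and has inter-component heterogeneity at most $\zeta_2$. Its initial gap is $216\epsilon/L$, so the total gap remains below $f_0$.

In the variable $u=x/a$, a local step is $\Phi_\pm(u)=u+\alpha(h(u)\pm z)$. These maps are increasing and preserve $[-2.1,3.2]$, so all iterates stay in that interval. Let $r_t$ and $-l_t$ be the values of the two cliques after the D2D step of round $t$.

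(a) Put $\kappa=K/n\le1/200$, and suppose that a successful run has $\alpha H\ge1000\kappa$.

*Separation.* We have $r_0=l_0=\alpha z$. Suppose $r_t=l_t\le1$. A server step sampling $k_+$ and $k_-$ devices from the cliques multiplies both clique means by $1-4k_+k_-/(Kn)\ge1-\kappa$. The next local step is affine, so
$$r_{t+1}=l_{t+1}\ge(1+\alpha)(1-\kappa\mathbb 1_{t\in\mathcal H})r_t+\alpha z.$$
Up to the first time $t_1$ with $r_{t_1}=l_{t_1}>1$, we therefore have
$$r_t\ge\alpha z\sum_{k=0}^t(1+\alpha)^k(1-\kappa)^{k/H+1}\ge\frac{\alpha z}2\sum_{k=0}^te^{\alpha k/2}\ge\frac z2\big(e^{\alpha(t+1)/2}-1\big).$$
Thus $t_1\le\frac2\alpha\ln(1+2/z)$ on every sample path.

*Trapping.* We have $h(u)\ge(3-u)/5$ on $[\frac12,3]$ and $-h(-u)\ge(2-u)/5$ on $[\frac12,2]$. A server step affects at most a fraction $2\kappa$ of a clique, so it changes that clique's next value by at most $12\kappa$. While $r_t,l_t\ge\frac12$, each of the deficits $e_t=(3-r_t)_+$ and $e_t=(2-l_t)_+$ thus obeys
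$$e_{t+1}\le(1-\alpha/5)e_t+12\kappa\mathbb 1_{t\in\mathcal H}.$$
The accumulated server terms are at most $12\kappa(1+5/(\alpha H))\le0.12$. By induction, $r_t,l_t\ge0.88$ for all $t\ge t_1$. Both deficits are at most $0.14$ for $t\ge t_1+25/\alpha$.

From then on, the global average $(r_t-l_t)/2$ lies in $[\frac13,1]$, where the squared gradient is at least $4\epsilon$. We have $\ln(1+2/z)\le4+cLf_0/\epsilon$. By (6), for small $c$ the squared gradient is therefore at least $4\epsilon$ at all times $t\ge T/2$. This contradicts success.

Hence $\alpha H<1000\kappa$, and (6) gives $T\gtrsim(Hn/K)Lf_0/\epsilon$.

(b) If $K=n$, round $0$ returns every device to $u=0$. If $T\le H$, no further server step affects $X_0,\dots,X_T$. The same argument, started at round $1$ with $\kappa=0$, again contradicts success. ∎

## D Additional Theoretical Results

### Convex Objectives at Moderate Accuracy

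Let $W$ be symmetric, with eigenvalues $\lambda_2,\dots,\lambda_n$ on $\mathbf 1^\perp$. Put $\tau_i=\min\{\tau,1/(1-\lambda_i^2)\}$, with $1/0=\infty$, and $\varphi(s)=\min\{1,\eta Ls\}$. Define
$$\mathcal E(\eta)=\eta\Big[v+\varphi(\theta)\theta\zeta_1^2+\varphi(\tau)\tau\zeta_2^2+\frac{\sigma^2}n\sum_{i=2}^n\lambda_i^2\varphi(\tau_i)\Big],\qquad\eta_\star=\max\{\eta\le1/L:\mathcal E(\eta)\le\epsilon\}.$$

**Theorem 5.** *For symmetric $W$ and convex objectives, either primitive reaches accuracy $\epsilon$ in $\mathcal O(R_0^2/(\epsilon\eta_\star))$ rounds with a suitable constant stepsize. Suppose also that the network is regular, $H\ge2$, $\epsilon\le cLR_0^2$, and each of $\zeta_1,\zeta_2$ is zero or at least $\epsilon/(cR_0)$. Then there is an instance on which every constant stepsize requires $T\gtrsim R_0^2/(\epsilon\eta_\star)$.*

*Proof.* We use that $\mathcal E(s\eta)\le s\mathcal E(\eta)$ for $s\le1$, and the geometric-sum estimate
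$$\Lambda(w)\asymp\frac1n\sum_{i\ge2}\lambda_i^2\min\{w,1/(1-\lambda_i^2)\}.\tag{7}$$

*Upper bound.* Let $\eta\le1/(4L)$ and $\mathcal E=\mathcal E(\eta)$. Split $G_tJ$ into $\partial f(\bar x_t)(I-\Pi_C)$, $\partial f(\bar x_t)(\Pi_C-\Pi)$, and the projections of $N_t$ on the eigenvectors of $W$ in $\mathbf 1^\perp$. Assign these pieces the time scales $\theta$, $\tau$ and $\tau_i$. Call a piece with scale $s$ *fast* if $\eta Ls\le1$, and *slow* otherwise.

Drive $U$ by the fast pieces only, and move the slow pieces into the recursion for $Y$. The proof of Lemma 3 gives $\|U_t^+\|_{\mathbb E}\le7\eta D'$, where $D'\le D$ counts only fast pieces. By (7), $L\eta^2D'^2\lesssim\mathcal E$.

The slow noise is conditionally centered, so it adds at most $\eta\mathcal E$ to $\|Y_t^+\|_{\mathbb E}^2$. For the slow gradient pieces, apply
$$\|a+b\|^2\le(1+\tfrac1{2s})\|a\|^2+(1+2s)\|b\|^2,$$
with $s=\theta$ on the range of $I-\Pi_C$ and $s=\tau$ on the range of $\Pi_C-\Pi$. Since $(1+\frac1{2\theta})(1-p)\le1+\frac1{2\tau}$,
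$$\|Y_t^+\|_{\mathbb E}^2\le(1+\tfrac1{2\tau})\|Y_t-\eta\Delta_t\|_{\mathbb E}^2+\mathcal O(\eta\mathcal E).$$
Combining this with (4) gives
$$\|Y_t^+\|_{\mathbb E}^2+\eta\mathcal B_t\le(1+\tfrac1{2\tau})\|Y_t\|_{\mathbb E}^2+\mathcal O(\eta\mathcal E).\tag{8}$$
Drop $\mathcal B_t\ge0$ and unroll using (1) and (2):
$$\|Y_t\|_{\mathbb E}^2\lesssim\eta\mathcal E\sum_{k\ge0}e^{k/(2\tau)-\lfloor k/\tau\rfloor}\lesssim\tau\eta\mathcal E.$$
The factor $1+\frac1{2\tau}$ in (8) can therefore be replaced by $1$. Telescoping yields Lemma 4(b) with right side $\mathcal O((T+1)\eta\mathcal E)$. As in (5), the average error is at most $R_0^2/(\eta(T+1))+\mathcal O(\mathcal E)$. Take $\eta=c\eta_\star$.

*Lower bound.* Use the convex instance of Appendix C.3, omitting zero forcings, with one change. For $j=1,2$, give the coordinate of Lemma 6(a) curvature $\ell_j=\min\{L/4,\ c_1\zeta_j^2/\epsilon\}$, where $c_1$ is an absolute constant fixed below.

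A successful run still satisfies (6), so $\eta T\ge R_0^2/(64\epsilon)$. If $c$ is small in terms of $c_1$, then $\eta\ell_jT\ge20$. With $s_1=\theta$ and $s_2=\tau$, Lemma 6(a) gives
$$\epsilon\ge c_2\min\{\ell_j\eta^2s_j^2\zeta_j^2,\ \zeta_j^2/\ell_j\},$$
where $c_2$ does not depend on $c_1$. Choose $c_1<c_2$. Then $c_2\zeta_j^2/\ell_j>\epsilon$, so $\ell_j\eta^2s_j^2\zeta_j^2\lesssim\epsilon$. For either value of $\ell_j$, this implies $\eta\varphi(s_j)s_j\zeta_j^2\lesssim\epsilon$.

For the noise forcing, Lemma 6(a) and (7) give $\eta\frac{\sigma^2}n\sum_i\lambda_i^2\varphi(\tau_i)\lesssim\epsilon$. Lemma 6(b) gives $\eta\sigma^2/n\lesssim\epsilon$.

It remains to bound $\eta\beta D^2/H$ for S2A. If $\alpha H\le1$, Lemma 6(b) shows that it is $\mathcal O(\epsilon)$. Otherwise $s/H\le\varphi(s)$ for all $s\le H$, so by (7) it is at most a constant times the terms already bounded.

Thus $\mathcal E(\eta)\lesssim\epsilon$ and $\eta<2/L$. Hence $\eta\lesssim\eta_\star$, and $T\ge R_0^2/(64\epsilon\eta)\gtrsim R_0^2/(\epsilon\eta_\star)$. ∎
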